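# Partial Joint Training in Diffusion Composition: Exact Precision Exponents, Markov Blankets, and Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

If a diffusion model is trained on some combinations of $K$ conditions, how accurately do its scores determine the combination of all $K$? We answer this for a known Gaussian background, positive bounded likelihoods on disjoint blocks, and same-noise scores with uniform error $\delta$. The precision exponent was known for two separately trained conditions. We determine it for every $K$ and every family of trained combinations, and find two laws. The worst-case error is $\delta^\alpha$ up to logarithms, where $\alpha$ minimizes the posterior quadratic form under a lattice condition. At every fixed tuple of broadband likelihoods, a class that includes all bounded decision regions, the error is $\delta^{\beta+o(1)}$, where $\beta$ is a ratio of conditional variances. The laws coincide without joint training and separate with it. We have $\alpha=1$ exactly when whole connected components of the background's Markov graph are trained. We have $\beta=1$ exactly when each condition is trained together with its Markov blanket. The lattice condition is essential: on some backgrounds, adding one triple to all pairs multiplies $\alpha$ by about $K^2/\pi^2$, because it settles a single sign.

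## 1 Introduction

A training set rarely shows each condition only in isolation, and it rarely shows all conditions at once. Typically some pairs and triples occur, and a larger combination is requested at test time. We ask what these partial combinations are worth, and which ones should be collected.

Anonymous (2026) introduced a model in which the question has an exact answer. Two unknown likelihoods act on correlated blocks of a known Gaussian background. If each single-condition score is known within $\delta$, the joint score at the same noise level is determined only within $\delta^{1-\rho_1^2+o(1)}$, where $\rho_1$ is the largest posterior canonical correlation. With two conditions, joint training is all or nothing. With three or more, there are many intermediate designs.

**Why compare exponents?** In this model, exact scores identify the target under every design that mentions each condition. Identifiability therefore cannot rank designs, but the rate at which source error becomes target error can. Consider a scalar Markov chain of $K\ge4$ blocks with posterior correlations $\rho^{|j-l|}$, $0<\rho<1$. Our results give the following exponents.

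| Trained combinations | Fixed broadband conditions, $\beta$ | Worst case, $\alpha$ |
|---|---|---|
| Single conditions | $(1-\rho^2)/(1+\rho^2)$ | equal to $\beta$ |
| Adjacent pairs | $1/(1+\rho^2)$ | tends to $0$ as $\rho\uparrow1$ |
| Consecutive triples | $1$ | tends to $0$ as $\rho\uparrow1$ |

The cliques of the chain are not enough to remove the loss. Windows of length three remove it for broadband conditions. In the worst case, even training on every proper subset does not.

**Relation to prior work.** The closest result is Theorem 1 of Anonymous (2026), whose same-noise exponent is our case of two singletons. We take from that paper the model, the use of plane waves as indistinguishable worlds, and the use of a wide Gaussian weight. There, each source involves one unknown function. Here, sources involve products of unknown functions, and errors in different factors can cancel.

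The failure of score addition (Liu et al., 2022) is studied by Du et al. (2023) and Soiffer et al. (2026). Q. Zhang et al. (2023) compose overlapping pieces on a factor graph, and Y. Zhang et al. (2026) compute the bias of that formula under noise. Our lower bounds apply to every recovery rule. Bravo-Hermsdorff et al. (2023) and Yi et al. (2026) give algebraic criteria for identifying unseen combinations from exact distributions.

Two further ideas are borrowed. Integer lattices govern uniqueness in rank-one tensor completion (Kahle et al., 2017), whose stability is studied by Cosse and Demanet (2018). Lemma 10 is an elementary quantitative form of that algebra. Moving hidden frequencies into a passband by multiplication is the principle of structured illumination microscopy (Gustafsson, 2000), including its blind form (Mudry et al., 2012).

**Contributions and scope.** We prove two matched laws for arbitrary designs (Theorems 1 and 2), characterize the lossless designs for each (Theorem 5), and solve two families explicitly (Theorems 6 and 7). Polylogarithmically many queries attain both exponents. These are information results for a Gaussian score oracle with uniform errors. We report no experiments.

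## 2 A composition problem with a training design

Write $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_K}$ and $[K]=\{1,\dots,K\}$. Let $U\sim N(0,\Sigma)$, where $\Sigma\succ0$ has identity diagonal blocks, and put $q(k)=k^\top\Sigma k$. Fix $0<m<1<M$. A tuple $f=(f_1,\dots,f_K)$ is *admissible* if each $f_j:\mathbb R^{d_j}\to[m,M]$ is measurable. For $S\subseteq[K]$ define

$$w^f_S(\mu)=\mathbb E\prod_{j\in S}f_j(\mu_j+U_j),\qquad Z^f_S=\nabla\log w^f_S,\qquad Z^f=Z^f_{[K]}.$$

A *design* $\mathcal H$ is a family of subsets whose union is $[K]$. The sources are the fields $Z^f_S$ for $S\in\mathcal H$, each with Euclidean error at most $\delta$ at every location. The target is $Z^f$. Following Donoho and Liu (1991), we measure recoverability by moduli of continuity:

$$\omega_f(\delta)=\sup\Big\{\|Z^f-Z^g\|_\infty:\ g\text{ admissible},\ \max_{S\in\mathcal H}\|Z^f_S-Z^g_S\|_\infty\le\delta\Big\},\qquad \omega(\delta)=\sup_f\omega_f(\delta).$$

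We call each such $g$ a *competitor* of $f$. Returning the joint score of any tuple consistent with the data gives error at most $\omega_f(2\delta)$, simultaneously for all $f$. Conversely, $f$ and a competitor can produce the same data, so every rule errs by at least half their separation on one of them. By translation invariance, the minimax risk at one prescribed point lies between $\omega(\delta)/2$ and $\omega(2\delta)$.

Throughout, $L=\log(1/\delta)$ and $\delta\downarrow0$. Constants may depend on $\Sigma$, the blocks, $\mathcal H$, $m$ and $M$. In statements about a fixed $f$, they may also depend on $f$.

**Connection to the diffusion score.** Let $X_0\sim N(0,Q_0^{-1})$ be observed with noise $N(0,tI)$. The posterior covariance is $C_t=(Q_0+I/t)^{-1}$. If $W_t$ whitens its diagonal blocks, then $\Sigma=W_tC_tW_t^\top$. With $B_t=W_tC_t/t$, the score conditioned on $S$ is

$$s^S_t(x)=s^0_t(x)+B_t^\top Z^f_S(B_tx).$$

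The *Markov graph* joins $j\ne l$ when $(\Sigma^{-1})_{jl}\ne0$. This happens exactly when $(Q_0)_{jl}\neq0$, so the graph is that of the clean background at every noise level.

## 3 Worst-case precision is a lattice constraint

A *pattern* is a vector $\sigma\in\{-1,0,1\}^K$. It is *trained* if its support lies in a member of $\mathcal H$. Write $|\sigma|$ for its entrywise absolute value, $\mathbf e_j$ for the unit patterns, and $\sigma\xi=(\sigma_j\xi_j)_j$ for $\xi\in\mathbb R^d$. The *visible* patterns at $\xi$ are

$$V(\xi)=\{\sigma\text{ trained}:\ q(\sigma\xi)<1\}.$$

A set $V$ of patterns is *determining* if the all-ones vector satisfies

$$\mathbf 1\in\operatorname{span}_{\mathbb Z}V\qquad\text{and}\qquad\mathbf 1\in\operatorname{span}_{\mathbb R}\{|\sigma|:\sigma\in V\}.\tag{1}$$

**Theorem 1 (Optimal worst-case exponent).** *For every design, the minimum*

$$\alpha=\min\{q(\xi):\ V(\xi)\text{ is not determining}\}\tag{2}$$

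*is attained and lies in $(0,1]$. For all small $\delta$,*

$$c\,\delta^\alpha L^{-1}\le\omega(\delta)\le C\,\delta^\alpha L^{d+1}.$$

For the singleton design, $V(\xi)$ is determining exactly when $|\xi_j|<1$ for all $j$. Hence

$$\alpha=\min_j\lambda_{\min}\operatorname{Cov}(U_j\mid U_l,\ l\ne j),\tag{3}$$

which equals $1-\rho_1^2$ when $K=2$.

**Mechanism.** Suppose $f_j$ has complex amplitude $z_j$ at frequency $\sqrt{2L}\,\xi_j$. Set

$$z^\sigma=\prod_{\sigma_j=1}z_j\prod_{\sigma_j=-1}\bar z_j.$$

For trained $\sigma$, a source contains $z^\sigma$ with attenuation $\delta^{q(\sigma\xi)}$. This rises above the noise when $\sigma$ is visible. The target contains $z^{\mathbf 1}$ with attenuation $\delta^{q(\xi)}$. The second condition in (1) says that the visible products fix the modulus of $z^{\mathbf 1}$, and the first says that they fix its phase. The first span is over $\mathbb Z$ because phases are known only modulo $2\pi$. Appendix B proves that arbitrary measurable likelihoods create no further obstruction.

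## 4 Broadband conditions resolve one another

The witnesses for Theorem 1 have large spectral gaps. A bounded decision region has no such gaps, and this helps to resolve the conditions trained with it.

For $P>0$, let $X\sim N(0,PI_d)$ and define the windowed spectra

$$\phi^f_j(y_j,k_j)=\frac{\mathbb E[f_j(y_j+X_j)e^{ik_j\cdot X_j}]}{\mathbb Ef_j(y_j+X_j)},\qquad\Phi^f(y,k)=\prod_{j}\phi^f_j(y_j,k_j).\tag{4}$$

Call $f_j$ *broadband* if the following holds for all $P,\eta>0$ and all sufficiently large $\tau$. Every $k\in\mathbb R^{d_j}$ with $|k|\le\tau$ is within $\eta\tau$ of some $k'$ satisfying $|\phi^f_j(0,k')|\ge e^{-\eta\tau^2}$.

For $j\in S$ and $\nu\in\mathbb R^{d_j}$, put

$$v_{j,S}(\nu)=\operatorname{Var}\big(\nu\cdot U_j\mid U_l,\ l\in S\setminus\{j\}\big)=\min\{q(k):k_j=\nu,\ k\text{ supported in }S\}.\tag{5}$$

**Theorem 2 (Optimal exponent at fixed conditions).** *Suppose each $f_j$ is broadband and takes values in a closed subinterval of $(m,M)$. For every design,*

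$$\lim_{\delta\downarrow0}\frac{\log\omega_f(\delta)}{\log\delta}=\beta:=\min_j\ \min_{|\nu|=1}\ \max_{S\in\mathcal H,\ S\ni j}\frac{v_{j,[K]}(\nu)}{v_{j,S}(\nu)}.\tag{6}$$

Competitors need not be broadband, and the recovery rule need not know that $f$ is. We always have $\alpha\le\beta\le1$. For singletons, (6) equals (3). Thus the loss $1-\rho_1^2$, previously exhibited by pairs that change with $\delta$, occurs in the uniform norm around every fixed pair covered by Theorem 2.

**Proposition 3 (Range of the hypothesis).**

*(a) A likelihood is broadband if it is constant outside a bounded set and is not almost everywhere constant. Scalar thresholds $c+b\mathbf 1_{\{u>u_0\}}$ with $b\neq0$ are also broadband.*

*(b) For every design, some fixed $f$ with values in a closed subinterval of $(m,M)$ satisfies $\liminf_{\delta\downarrow0}\log\omega_f(\delta)/\log\delta=\alpha$.*

By (b), Theorem 2 needs a spectral hypothesis whenever $\alpha<\beta$.

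**Mechanism.** A frequency $\nu$ of $f_j$ is least attenuated in source $S$ when the other factors supply the minimizing frequencies in (5). Broadband factors always supply nearby ones. Their amplitudes are unknown, so they must be calibrated first. The visible frequencies form an ellipsoid, and the amplitudes at its center equal one. Walking outward, one block at a time, calibrates them with subpolynomial loss. Appendix C gives the proof.

Complete fields are unnecessary for either upper bound. Let $d_S=\sum_{j\in S}d_j$.

**Proposition 4 (Finite queries).** *Fix a target point $\mu$. There are $O(L^{2d_S})$ nonadaptive locations for each $S\in\mathcal H$ with the following property. If the sources of admissible $f,g$ agree within $\delta$ there, then $|Z^f(\mu)-Z^g(\mu)|\le\delta^{\alpha-o(1)}$, uniformly in $f$ and $g$. For $f$ as in Theorem 2, the bound is $\delta^{\beta-o(1)}$, uniformly in $g$.*

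## 5 The Markov graph decides which designs are lossless

The Markov blanket of $j$ is its set of neighbors in the Markov graph.

**Theorem 5 (Components and blankets).**

*(a) $\alpha=1$ if and only if every connected component of the Markov graph lies in a member of $\mathcal H$. In that case $\omega(\delta)\le\sqrt K\,\delta$.*

*(b) $\beta=1$ if and only if, for every $j$, some member of $\mathcal H$ contains $j$ and its Markov blanket.*

Part (a) is a dichotomy. Either the target is a concatenation of pieces of the sources, or every method loses a power of $\delta$. Part (b) is much less demanding. On a graph of maximum degree $\Delta$, it is met by $K$ combinations of size at most $\Delta+1$, at every noise level and every correlation strength. The proof is in Appendix D.

We can now verify the table in Section 1. At an interior site of the chain, the conditional variance given zero, one, or both neighbors is $1$, $1-\rho^2$, or $(1-\rho^2)/(1+\rho^2)$, respectively. Substitution in (6) gives $\beta$. For $\alpha$, suppose $[K]\notin\mathcal H$ and take $\xi=2(K-1,-1,\dots,-1)$. As $\rho\uparrow1$, we have $q(\sigma\xi)\to(\sum_j\sigma_j\xi_j)^2$. This limit is at least $4$ for every trained pattern with $\sigma_1\neq0$. Eventually no visible pattern involves the first block, so $\alpha\le q(\xi)\to0$.

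## 6 Solvable designs: training order and parity

The first family shows how many conditions must occur together.

**Theorem 6 (Equicorrelated conditions).** *Let the blocks be scalar, with common correlation $0<\rho\le1/2$. Let $\mathcal H$ consist of all subsets of size $n$, where $1\le n<K$. Put $a=K-1$, $b=n-1$ and $c_s=s+s(s-1)\rho$. Then $\alpha$ is the smallest root of*

$$(1-\alpha)(c_a-\alpha c_b)=\rho^2(a-\alpha b)^2,\tag{7}$$

*whereas*

$$\beta=\frac{(1+a\rho)(1+(b-1)\rho)}{(1+(a-1)\rho)(1+b\rho)}\ge1-\frac1n.$$

If $K\to\infty$ and $n/K\to p$, then $\alpha$ tends to the unique root in $[0,1]$ of

$$(1-\alpha)(1-p^2\alpha)=\rho(1-p\alpha)^2.$$

At $p=0$ this root is $1-\rho$, the same limit as with no joint training. It equals one only at $p=1$. Combinations of size ten therefore give $\beta\ge0.9$ for every $K$, while combinations of size $o(K)$ give no asymptotic gain in $\alpha$.

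The second family shows that the integer span in (1) cannot be replaced by a real span. Let $K\ge9$ be an odd multiple of three and let $T=\{K/3,2K/3,K\}$. For small $h>0$, take scalar blocks with

$$\Sigma_{jl}=\gamma_h\cos\frac{2\pi(j-l)}K+h\Big(\mathbf 1_{\{j=l\}}-\frac1K\Big)+\frac{h^2}K,\tag{8}$$

where $\gamma_h\to1$ is chosen to make the diagonal equal to one.

**Theorem 7 (A parity obstruction).** *As $h\downarrow0$, we have $\alpha\sim Kh^2$ for each of three designs: all singletons, all singletons together with $T$, and all pairs. For all pairs together with $T$,*

$$\alpha\sim\frac{Kh^2}{4\sin^2(\pi/2K)}.$$

Neither the $\binom K2$ pairs nor the triple helps to leading order. Together they multiply the exponent by a factor whose limit exceeds $K^2/\pi^2$. At $\xi=\mathbf 1$, the visible pair patterns already span $\mathbb R^K$. They nevertheless miss the substitution $z\mapsto-z$, which preserves every pair product and reverses $z_1\cdots z_K$. The triple detects this sign. Appendix E proves both theorems.

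## 7 Discussion

The value of partial joint training depends on which guarantee is wanted. Uniformly over bounded likelihoods, no design short of whole components prevents a power loss, and combinations that give no leading-order gain separately can give a large gain together. For fixed broadband conditions, the problem reduces to Gaussian regression: each condition should be trained with the conditions whose blocks best predict its own.

The constants are not uniform in $K$ or $d$, and the convergence in Theorem 2 is not uniform in $f$. The lower bound in that theorem concerns the uniform norm of the target field. We do not determine optimal query counts, efficient solvers, or the exponents under mean-square score error.

## A From score fields to windowed spectra and back

Put $\kappa=(M/m)^K$, and let $\Sigma_S$ be the covariance of $U_S$. We have $m^K\le w_S\le M^K$. In the coordinates of $S$,

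$$\nabla w^f_S(\mu)=\mathbb E\Big[\Sigma_S^{-1}U_S\prod_{j\in S}f_j(\mu_j+U_j)\Big].\tag{9}$$

Hence all the fields $Z_S$ are uniformly bounded, and

$$\|Z^f_S-Z^g_S\|_\infty\le C\|w^f_S-w^g_S\|_{C^1}.\tag{10}$$

Each $\phi_j(y_j,\cdot)$ is a characteristic function. Its modulus is at most one, its value at zero is one, and reversing the frequency conjugates it. Therefore

$$\Phi(y,\sigma k)=z^\sigma\qquad\text{for }z_j=\phi_j(y_j,k_j).\tag{11}$$

In the next two lemmas, $P\ge2\|\Sigma\|_{\rm op}$ and $\theta=(1-\|\Sigma\|_{\rm op}/P)^{-1}\le1+2\|\Sigma\|_{\rm op}/P$. The constants do not depend on $P$ or on the admissible tuples $f,g$.

**Lemma 8.** *For every $S\subseteq[K]$, every $y$, and every $k$ supported in $S$,*

$$|\Phi^f(y,k)-\Phi^g(y,k)|\le C\sqrt P\,e^{\theta q(k)/2}\,\|Z^f_S-Z^g_S\|_\infty.$$

*Proof.* Work in the coordinates of $S$. Write $X_S=Y+U_S$ with $Y\sim N(0,PI-\Sigma_S)$ independent of $U_S$, and let $A=I-\Sigma_S/P$. Given $X_S$, the law of $Y$ is $N(AX_S,A\Sigma_S)$. Thus

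$$\mathbb E[e^{i(A^{-1}k)\cdot Y}\mid X_S]=e^{ik\cdot X_S}e^{-k^\top A^{-1}\Sigma_Sk/2}.$$

Multiply by $\prod_{j\in S}f_j(y_j+X_j)$, take expectations, and divide by the same identity at $k=0$. With $W^f=w^f_S(y+Y)/w^f_S(y)$, this gives

$$\Phi^f(y,k)=e^{k^\top A^{-1}\Sigma_Sk/2}\,\frac{\mathbb E[W^fe^{i(A^{-1}k)\cdot Y}]}{\mathbb EW^f}.$$

The prefactor is at most $e^{\theta q(k)/2}$. The quotient has modulus at most one, and $W^f,W^g\in[1/\kappa,\kappa]$. So the quotients for $f$ and $g$ differ by at most $2\kappa\,\mathbb E|W^f-W^g|$. Integrating the scores from $y$ to $y+Y$ gives $|W^f-W^g|\le\kappa|Y|\,\|Z^f_S-Z^g_S\|_\infty$. Finally, $\mathbb E|Y|\le\sqrt{dP}$. ∎

**Lemma 9.** *For every $y$,*

$$|Z^f(y)-Z^g(y)|\le CP^{d/2}\int_{\mathbb R^d}(1+|k|)\,e^{-q(k)/2}\,|\Phi^f(y,k)-\Phi^g(y,k)|\,dk.$$

*Proof.* Let $B=\Sigma^{-1}-I/P$, so that $\Sigma^{-1}/2\preceq B\preceq\Sigma^{-1}$. A vector $\Xi\sim N(0,B)$ has density at most $Ce^{-q(k)/2}$. The density of $U$ divided by that of $X$ is

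$$c_Pe^{-u^\top Bu/2}=c_P\,\mathbb Ee^{i\Xi\cdot u},\qquad c_P=P^{d/2}(\det\Sigma)^{-1/2}.$$

Differentiation gives $u\,e^{-u^\top Bu/2}=-iB^{-1}\mathbb E[\Xi e^{i\Xi\cdot u}]$. Put $D=\mathbb E\prod_jf_j(y_j+X_j)$. By Fubini's theorem and (9),

$$\frac{w^f_{[K]}(y)}D=c_P\,\mathbb E\Phi^f(y,\Xi),\qquad\frac{\nabla w^f_{[K]}(y)}D=-ic_P\Sigma^{-1}B^{-1}\mathbb E[\Xi\,\Phi^f(y,\Xi)].$$

The first quantity is at least $1/\kappa$. The second divided by the first is the bounded vector $Z^f(y)$. Subtracting the corresponding quotient for $g$ proves the claim. ∎

## B The worst-case exponent

### B.1 Visible products control the full product

**Lemma 10.** *If $V$ is determining, then all $z,\tilde z$ in the closed unit polydisc of $\mathbb C^K$ satisfy*

$$|z^{\mathbf 1}-\tilde z^{\mathbf 1}|\le C_K\max_{\sigma\in V}|z^\sigma-\tilde z^\sigma|.$$

*If $V$ is not determining, some $\lambda\in(\mathbb C\setminus\{0\})^K$ has $\lambda^\sigma=1$ for all $\sigma\in V$ and $\lambda^{\mathbf 1}\ne1$.*

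*Proof.* For $\lambda_j=e^{r_j+i\psi_j}$, we have $\lambda^\sigma=\exp(|\sigma|\cdot r+i\,\sigma\cdot\psi)$.

Let $V$ be determining, and call the maximum $\varepsilon$. By symmetry assume $a:=|z^{\mathbf 1}|\ge|\tilde z^{\mathbf 1}|$. If $a\le2\varepsilon$, the left side is at most $4\varepsilon$. Otherwise set $\lambda_j=\tilde z_j/z_j$. Since $|z^\sigma|\ge a$, we have $|\lambda^\sigma-1|\le\varepsilon/a<1/2$ on $V$. By (1), the supports in $V$ cover $[K]$, so no $\lambda_j$ vanishes. For $\sigma\in V$ it follows that

$$\big||\sigma|\cdot r\big|\le2\varepsilon/a,\qquad\operatorname{dist}(\sigma\cdot\psi,2\pi\mathbb Z)\le2\varepsilon/a.$$

The two representations of $\mathbf 1$ in (1) now bound both $|\mathbf 1\cdot r|$ and $\operatorname{dist}(\mathbf 1\cdot\psi,2\pi\mathbb Z)$ by $C\varepsilon/a$. Since $\mathbf 1\cdot r\le0$, their sum bounds $|\lambda^{\mathbf 1}-1|$. Multiply by $a$. There are finitely many sets $V$, so the constant depends only on $K$.

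If the real condition in (1) fails, take $\psi=0$ and choose $r$ orthogonal to every $|\sigma|$ but not to $\mathbf 1$. If the integer condition fails, then $\mathbf 1$ is nonzero in the finitely generated abelian group $\mathbb Z^K/\operatorname{span}_{\mathbb Z}V$. Some character of this group is nontrivial on $\mathbf 1$. Let $\lambda_j$ be its value on $\mathbf e_j$. ∎

### B.2 Proof of Theorem 1

Visibility is an open condition, and supersets of determining sets are determining. The feasible set in (2) is therefore closed. It excludes zero, where every $\mathbf e_j$ is visible. It contains each unit vector supported in one block, since no visible pattern then involves that block. So the minimum exists and lies in $(0,1]$.

**Upper bound.** Let $g$ be a competitor of $f$, and take $P=L$. Fix $k$. For $\tau^2$ slightly larger than $q(k)/\alpha$,

$$V(k/\tau)=\{\sigma\text{ trained}:\ q(\sigma k)\le q(k)/\alpha\}.$$

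This set is determining because $q(k/\tau)<\alpha$. Apply Lemma 8 at each of its frequencies $\sigma k$. By (11) and Lemma 10,

$$|\Phi^f(y,k)-\Phi^g(y,k)|\le\min\{2,\ C\sqrt L\,\delta\,e^{\theta q(k)/(2\alpha)}\}.$$

Insert this in Lemma 9. Since $(\theta-1)L\le C$, the region $q\le2\alpha L$ contributes at most

$$CL^{d/2+1}\delta\,e^{(\theta-\alpha)L}\le CL^{d/2+1}\delta^\alpha$$

to the integral. Its complement is a Gaussian tail and contributes at most $CL^{d/2}\delta^\alpha$. The factor $P^{d/2}$ gives the stated bound.

**Lower bound.** Let $\xi$ attain (2), and take $\lambda$ from Lemma 10 for $V(\xi)$. If $\xi_j=0$, then $\mathbf e_j$ is visible and $\lambda_j=1$. Consider the likelihoods

$$u\mapsto1+2\operatorname{Re}\big(z_je^{-i\tau\xi_j\cdot u}\big),\tag{12}$$

with $z_j=a$ for $f$ and $z_j=a\lambda_j$ for $g$. A small fixed $a>0$ makes both tuples admissible. Expanding the product gives

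$$w_S(\mu)=\sum_{\operatorname{supp}\sigma\subseteq S}z^\sigma e^{-i\tau(\sigma\xi)\cdot\mu}e^{-\tau^2q(\sigma\xi)/2}.$$

For $S\in\mathcal H$, the visible terms agree in the two worlds, and all other terms have $q(\sigma\xi)\ge1$. By (10), the sources differ by at most $C\tau e^{-\tau^2/2}$. Choose the large $\tau$ that makes this equal to $\delta$, so that $\tau^2\sim2L$.

Take $P=\tau^2$. For $\xi_j\ne0$, direct Gaussian integration gives $\phi_j(0,\tau\xi_j)\to z_j$. For $\xi_j=0$, this factor equals one. Since $\lambda^{\mathbf 1}\ne1$, the difference $|\Phi^f(0,\tau\xi)-\Phi^g(0,\tau\xi)|$ has a positive limit. Lemma 8 with $S=[K]$ yields

$$\|Z^f-Z^g\|_\infty\ge c\,\tau^{-1}e^{-\alpha\tau^2/2}\ge c\,\delta^\alpha\tau^{-1-\alpha}\ge c\,\delta^\alpha/L.\qquad∎$$

## C The exponent at fixed conditions

### C.1 Calibration along a path

Fix $\eta\in(0,1)$, and fix $P\geq 2\|\Sigma\|_{\rm op}$ large enough that $\theta\le1+\eta$. Constants that multiply $\eta$ below do not depend on $\eta$. The required smallness of $\delta$ may depend on it.

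**Lemma 11.** *Let every $f_j$ be broadband. For all small $\delta$, all competitors $g$, all $j\in S\in\mathcal H$, and all $y_j,\nu$,*

$$|\phi^f_j(y_j,\nu)-\phi^g_j(y_j,\nu)|\le\delta^{1-C_0\eta}e^{v_{j,S}(\nu)/2}.$$

*Proof.* Write $v=v_{j,S}(\nu)$. The left side is at most two, so we may assume $v\le2L$. Let $k$ attain (5). Then $|k|\le\tau:=(2L/\lambda_{\min}(\Sigma))^{1/2}$.

Put $N=\lceil1/\eta\rceil$. For $l\in S$ and $1\le n\le N$, choose $k_l^{(n)}$ within $\eta\tau$ of $nk_l/N$ such that

$$|\phi^f_l(0,k^{(n)}_l)|\ge e^{-\eta\tau^2}.\tag{13}$$

Set $k_l^{(0)}=0$, which also satisfies (13). Define $\lambda_{l,n}=\phi^g_l(0,k_l^{(n)})/\phi^f_l(0,k_l^{(n)})$, so that $\lambda_{l,0}=1$. We apply Lemma 8 at three kinds of frequency supported in $S$:

1. $k^{(n)}$, with $y=0$;
2. $k^{(n)}$ with one block $l$ replaced by $k_l^{(n-1)}$, with $y=0$;
3. $k^{(N)}$ with block $j$ replaced by $\nu$, with $y$ equal to $y_j$ in block $j$ and zero elsewhere.

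Each frequency is within $2\sqrt K\eta\tau$ of the segment $[0,k]$, on which $q\le v$. Hence each satisfies $\theta q\le v+C\eta L$. After division by at most $K$ factors satisfying (13), the bound of Lemma 8 is at most

$$\varepsilon:=\delta^{1-C_1\eta}e^{v/2}.$$

Take $C_0=C_1+1$. If $\varepsilon>1/(8NK)$, the claimed bound exceeds two for small $\delta$, and we are done. Suppose otherwise.

The first two kinds of frequency give two products of ratios, both within $\varepsilon$ of one. They differ in a single factor, so their quotient gives

$$|\lambda_{l,n}/\lambda_{l,n-1}-1|\le4\varepsilon.$$

The number $\Lambda=\prod_{l\in S\setminus\{j\}}\lambda_{l,N}$ is a product of at most $NK$ such quotients. Thus $|\Lambda-1|\le(1+4\varepsilon)^{NK}-1\le8NK\varepsilon$.

The third kind gives $|\phi^f_j(y_j,\nu)-\Lambda\phi^g_j(y_j,\nu)|\le\varepsilon$. Since $|\phi_j^g|\le1$, the desired difference is at most $(1+8NK)\varepsilon\le\delta^{-\eta}\varepsilon$. ∎

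### C.2 Proof of Theorem 2

**Upper bound.** For each $k$ and $j$, definition (6) supplies $S\in\mathcal H$ containing $j$ with

$$\beta\,v_{j,S}(k_j)\le v_{j,[K]}(k_j)\le q(k).$$

Telescope the product in (4), and use Lemma 11 with $\min\{2,x\}\le2x^\beta$. This gives

$$|\Phi^f(y,k)-\Phi^g(y,k)|\le2K\,\delta^{\beta(1-C_0\eta)}e^{q(k)/2}.$$

In Lemma 9, use this estimate where $q\le2L$ and the bound two elsewhere. The result is $\omega_f(\delta)\le C_\eta L^{(d+1)/2}\delta^{\beta(1-C_0\eta)}$.

**Lower bound.** Choose $(j,\nu)$ attaining (6), and rescale $\nu$ so that $\min_{S\in\mathcal H,\,S\ni j}v_{j,S}(\nu)=1$. By (5), there is $\xi$ with $\xi_j=\nu$ and $q(\xi)=\beta$. Set

$$g_j(u)=f_j(u)+a\cos(\tau\nu\cdot u),\qquad g_l=f_l\quad(l\ne j).$$

This is admissible for a small fixed $a>0$. Sources that omit $j$ are unchanged. For $j\in S\in\mathcal H$, condition on $U'=U_{S\setminus\{j\}}$. The Gaussian characteristic function and its derivative give, for $\tau\ge1$,

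$$\big|\mathbb E[e^{i\tau\nu\cdot U_j}\mid U']\big|\le e^{-\tau^2/2},\qquad\big|\mathbb E[U_Se^{i\tau\nu\cdot U_j}\mid U']\big|\le C(\tau+|U'|)e^{-\tau^2/2}.$$

By (9) and (10), the sources differ by at most $C\tau e^{-\tau^2/2}$. Again choose $\tau$ to make this equal to $\delta$.

Put $k_j=\tau\nu$. For $l\ne j$, use the broadband property to choose $k_l$ within $C\eta\tau$ of $\tau\xi_l$ with $|\phi^f_l(0,k_l)|\ge e^{-C\eta\tau^2}$. By the Riemann–Lebesgue lemma,

$$\phi^f_j(0,k_j)\to0,\qquad\phi^g_j(0,k_j)\to\frac a{2\,\mathbb Ef_j(X_j)}>0.$$

Hence $|\Phi^f(0,k)-\Phi^g(0,k)|\ge ce^{-C\eta\tau^2}$, while $\theta q(k)\le(\beta+C\eta)\tau^2$. Lemma 8 with $S=[K]$ gives $\omega_f(\delta)\ge\delta^{\beta+C\eta}$ for small $\delta$. Let $\eta\downarrow0$ in both bounds. ∎

### C.3 Proof of Proposition 3

**(a)** We may assume $\eta<1$. Write $f_j=c+h$, where $h$ is bounded, nonzero, and of bounded support. The denominator of $\phi^f_j(0,k)$ is at most $M$. Its numerator is $ce^{-P|k|^2/2}+G(k)$, where $G(k)=\mathbb E[h(X_j)e^{ik\cdot X_j}]$. The function $G$ is entire with $|G(z)|\le Ce^{C|z|}$, and $G(k_*)\ne0$ for some real $k_*$.

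If $|k|\le\eta\tau$, take $k'=0$. If $\eta\tau<|k|\le\tau$, put $\Psi(s)=G(k+s(k_*-k))$ and $I=[-\eta/4,\eta/4]$. For large $\tau$, we have $|k_*-k|\le2\tau$ and $|\Psi|\le e^{C\tau}$ on $|s|\le2$. The two-constants theorem (Ransford, 1995) states that

$$|\Psi(1)|\le\big(\max_I|\Psi|\big)^\gamma\big(\max_{|s|\le2}|\Psi|\big)^{1-\gamma},$$

where $\gamma=\gamma(\eta)>0$ is the harmonic measure of $I$ at $1$ in the slit disc $\{|s|<2\}\setminus I$. Since $\Psi(1)=G(k_*)$, some real $k'$ within $\eta\tau/2$ of $k$ has $|G(k')|\ge e^{-C_\eta\tau}$. There $|k'|\ge\eta\tau/2$, so the Gaussian term is negligible. This proves the broadband property.

For a threshold, integration by parts and the Riemann–Lebesgue lemma show that $|k|\,|\phi^f_j(0,k)|$ has a positive limit as $|k|\to\infty$, which suffices.

**(b)** Take $\xi,\lambda$ as in Appendix B.2, and let $\tau_n=n!$. Set $f_j=1$ if $\xi_j=0$. Otherwise, for a small $a>0$, set

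$$f_j(u)=1+2\operatorname{Re}\sum_{n\ge1}a2^{-n}e^{-i\tau_n\xi_j\cdot u}.$$

Obtain $g$ by multiplying the $n$th amplitude of each nonconstant $f_j$ by $\lambda_j$. The expansion of each $w_S$, $S\in\mathcal H$, has absolutely summable coefficients. A term changes only if its level-$n$ factors form an invisible pattern $\sigma$. If the term also uses a higher level, its frequency has $q\ge c\tau_{n+1}^2$. Otherwise its frequency is $\tau_n\sigma\xi+O(\tau_{n-1})$. In both cases $q\ge(1-o(1))\tau_n^2$, so the sources differ by at most $e^{-(1-o(1))\tau_n^2/2}$.

With $P=\tau_n^2$, the calculation in Appendix B.2 gives $|\Phi^f(0,\tau_n\xi)-\Phi^g(0,\tau_n\xi)|\ge c2^{-Kn}$. By Lemma 8, the targets differ by at least $e^{-(\alpha+o(1))\tau_n^2/2}$. So the lower limit is at most $\alpha$, and Theorem 1 shows that it is at least $\alpha$. ∎

### C.4 Proof of Proposition 4

At the target $\mu$, both upper proofs use Lemma 8 only with $P\le L$ and at centers satisfying $y_j\in\{0,\mu_j\}$. In that lemma, $\|Y\|_\infty>2L$ has probability at most $\delta$. It therefore suffices to control $Z^f_S-Z^g_S$ on at most $2^K$ cubes of half-width $2L$.

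For real $x,b$ in the coordinates of $S$,

$$w^f_S(x+ib)=\mathbb E\Big[e^{ib^\top\Sigma_S^{-1}U_S+b^\top\Sigma_S^{-1}b/2}\prod_{j\in S}f_j(x_j+U_j)\Big].$$

This entire function has bounded gradient for $|b|\le1$, and it is at least $m^K$ for $b=0$. Thus $Z_S^f$ is holomorphic and bounded in a tube of fixed width, uniformly in $f$.

On a unit interval, Chebyshev interpolation of such a function at $n$ nodes has error $Ce^{-cn}$ and Lebesgue constant $O(\log n)$ (Trefethen, 2013). Tile the large cubes by $O(L^{d_S})$ unit cubes, and interpolate coordinatewise with $n=\lceil C'L\rceil$ for large $C'$. Agreement within $\delta$ at the $O(L^{2d_S})$ nodes gives agreement within $C(\log L)^d\delta$ throughout. Lemma 8 therefore holds at the required centers with one extra factor $(\log L)^d$, which changes neither exponent. ∎

## D Lossless designs: proof of Theorem 5

**(a)** A positive definite matrix is block diagonal for a partition exactly when its inverse is. So the Markov graph has the same components as the graph of nonzero blocks of $\Sigma$, and different components are independent. If a component $\mathcal C$ lies in $S\in\mathcal H$, the $\mathcal C$ coordinates of $Z_S$ equal those of $Z$. If this holds for every component, then $\omega(\delta)\le\sqrt K\delta$, and Theorem 1 gives $\alpha=1$.

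Suppose instead that a component $\mathcal C$ lies in no member of $\mathcal H$. Label its vertices $1,2,\dots$ so that each one after the first has a nonzero covariance block with an earlier one. By induction on $n\le|\mathcal C|$, we construct $\xi$ supported in $[n]$, with $\xi_1\ne0$, such that

$$q(\xi)<q(\sigma\xi)\qquad\text{for all }\sigma\in\{-1,0,1\}^n\text{ with }\sigma_1=1,\ \sigma\ne\mathbf 1.\tag{14}$$

For $n=1$, any $\xi_1\ne0$ works. Condition (14) is open, so before the next step we may perturb $\xi$ within its first $n$ blocks to make $b=(\Sigma\xi)_{n+1}\ne0$. Append $\xi_{n+1}=-sb$ with $s>0$ small. Patterns that differ from $\mathbf 1$ on $[n]$ remain strictly worse, by continuity. For the other three patterns, $q$ changes by

$$(s^2\sigma_{n+1}^2-2s\sigma_{n+1})|b|^2,$$

which is uniquely minimized at $\sigma_{n+1}=1$. This completes the induction.

Take $n=|\mathcal C|$. Every trained pattern vanishes somewhere on $\mathcal C$. By (14) and the symmetry $\sigma\mapsto-\sigma$, we can rescale $\xi$ so that

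$$q(\xi)<1\le q(\sigma\xi)\qquad\text{for every trained }\sigma\text{ with }\sigma_1\ne0.$$

No visible pattern involves block 1, so $\alpha\le q(\xi)<1$.

**(b)** Let $\Theta=\Sigma^{-1}$. By Lagrange multipliers, the unique minimizer for $v_{j,[K]}(\nu)$ has blocks $k_l=\Theta_{lj}\Theta_{jj}^{-1}\nu$. Hence $v_{j,S}(\nu)=v_{j,[K]}(\nu)$ exactly when this vector is supported in $S$. Its support always lies in the set consisting of $j$ and its blanket. It equals that set when $\nu$ avoids a finite union of proper subspaces. The claim follows from (6). ∎

## E The two solvable families

### E.1 Proof of Theorem 6

Define

$$Q_s(x,y)=(1-\rho)(x^2+sy^2)+\rho(x-sy)^2=x^2-2\rho sxy+c_sy^2.$$

This is the value of $q$ on a vector with one entry $x$, $s$ entries $-y$, and zeros elsewhere. Let $\alpha^*$ be the minimum of $Q_a/Q_b$ over $Q_b>0$. Since $Q_a\succ0$ and $Q_b\succeq0$, it is the smallest root of $\det(Q_a-\alpha Q_b)=0$, which is (7). Taking $x=1$ and small $y>0$ shows that $\alpha^*<1$.

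**The inequality $\alpha\le\alpha^*$.** At a minimizer, $Q_a<Q_b$, which forces $xy>0$. Normalize so that $x,y>0$ and $Q_b=1$, and put $\xi=(x,-y,\dots,-y)$. Consider a trained pattern with $\sigma_1=1$ and with $s_+$ further positive and $s_-$ negative entries. For $s=\max\{s_+-s_-,0\}\le b$,

$$q(\sigma\xi)=(1-\rho)\big(x^2+(s_++s_-)y^2\big)+\rho\big(x-(s_+-s_-)y\big)^2\ge Q_s(x,y).$$

The map $s\mapsto Q_s(x,y)$ is convex, and $Q_a<Q_b$ with $a>b$. Hence $Q_s\ge Q_b=1$. No visible pattern involves block 1, so $\alpha\le q(\xi)=\alpha^*$.

**The inequality $\alpha\ge\alpha^*$.** Let $\xi$ attain (2). Since $q(\xi)<1$ and $\Sigma\succeq I/2$, at most one coordinate has $|\xi_j|\ge1$. At least one does, since otherwise every unit pattern is visible. Call it coordinate 1. The patterns $\mathbf e_2,\dots,\mathbf e_K$ are visible, so any visible pattern involving block 1 would make $V(\xi)$ determining. Thus $q(\mathbf 1_S\xi)\ge1$ for every $S\in\mathcal H$ containing 1.

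Write $\xi=(x,-y,\dots,-y)+z$ with $z_1=0$ and $\sum_jz_j=0$. Averaging over those sets $S$ gives

$$1\le Q_b(x,y)+\Big[(1-\rho)\frac ba+\rho\,\frac{b(a-b)}{a(a-1)}\Big]|z|^2\le Q_b(x,y)+(1-\rho)|z|^2.$$

The last step uses $b\le a-1$ and $\rho\le1-\rho$. When $a=1$, the $z$ term is absent. Consequently

$$q(\xi)=Q_a(x,y)+(1-\rho)|z|^2\ge\alpha^*\big[Q_b(x,y)+(1-\rho)|z|^2\big]\ge\alpha^*.$$

**The value of $\beta$.** The variance of one coordinate given $s$ others is $(1-\rho)(1+s\rho)/(1+(s-1)\rho)$. Substitution in (6) gives the stated formula, and

$$\beta\ge\frac{1+(b-1)\rho}{1+b\rho}=1-\frac\rho{1+b\rho}\ge1-\frac1n.\qquad∎$$

### E.2 Proof of Theorem 7

Let $\zeta=e^{2\pi i/K}$ and $\ell(\xi)=|\sum_j\xi_j\zeta^j|$. For $\xi=s\mathbf 1+z$ with $z\perp\mathbf 1$, the matrix (8) gives

$$q(\xi)=Kh^2s^2+h|z|^2+\gamma_h\ell(\xi)^2.\tag{15}$$

In particular, $\Sigma\succ0$, and $q\to\ell^2$ locally uniformly as $h\downarrow0$. For a given design, let $r$ be the least number for which the trained patterns with $\ell(\sigma)\le r$ are determining. We claim that $\alpha\sim Kh^2/r^2$ whenever $r>0$.

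Fix $s>1/r$. For small $h$, every pattern visible at $s\mathbf 1$ has $\ell(\sigma)<r$. Hence $\alpha\le Kh^2s^2$. Conversely, let $s_h\mathbf 1+z_h$ attain (2). Since $\alpha=O(h^2)$, (15) shows that $z_h\to0$ and that $s_h$ is bounded. If a subsequence of $|s_h|$ had a limit below $1/r$, all trained patterns with $\ell(\sigma)\le r$ would eventually be visible along it. This contradicts feasibility in (2). Thus $\liminf|s_h|\ge1/r$, and (15) proves the claim.

It remains to compute $r$. Unit patterns have $\ell=1$, so always $r\le1$.

*Singletons, with or without $T$.* An index outside $T$ occurs only in the patterns $\pm\mathbf e_j$. Hence $r=1$.

*All pairs.* Every trained pattern with $\ell<1$ has zero or two nonzero entries, so its coordinate sum is even. The coordinate sum of $\mathbf 1$ is odd. The integer condition in (1) fails, and $r=1$.

*All pairs together with $T$.* Since $K$ is odd, the numbers $\pm\zeta^j$ are the $2K$ distinct roots of unity of order dividing $2K$. Every trained pattern involving an index outside $T$ therefore has $\ell\ge2\sin(\pi/2K)$. The patterns $\mathbf e_j+\mathbf e_{j+(K+1)/2}$, with indices modulo $K$, attain this value. They are the edges of a single cycle of odd length $K$, because $(K+1)/2$ is invertible modulo $K$.

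Alternating sums around this cycle give every $2\mathbf e_j$. By connectivity, its edges then generate all integer vectors with even coordinate sum. The pattern $\mathbf 1_T$ has $\ell=0$ and odd sum, so adding it generates $\mathbb Z^K$. All these patterns are nonnegative, so both conditions in (1) hold. Hence $r=2\sin(\pi/2K)$. ∎
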